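\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}[definition]{Axiom}
\newtheorem{example}[definition]{Example}

\newcommand{\abap}{ABA$^+$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\att}{\leadsto_<}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ot}{\leftarrow}

\title{Beyond Weak Contraposition:\\ Culprits and the Fundamental Lemma in Flat \abap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\abap\ adds preferences to Assumption-Based Argumentation by reversing attacks. For flat frameworks, \v{C}yras and Toni derived Dung's Fundamental Lemma from Contraposition, and later from Weak Contraposition. We give a strictly weaker condition, the Axiom of Culprits. For flat frameworks it guarantees a unique grounded extension under any preference order. It guarantees a strengthened Fundamental Lemma whenever the order is Archimedean, which covers all finite frameworks. Both hypotheses are sharp. The axiom holds if and only if the lemma holds in every finite fragment of the framework, where a fragment may omit assumptions and circular deductions. Over every non-Archimedean order, the lemma fails in some framework that satisfies Weak Contraposition. We also show that a conjecture of \v{C}yras and Toni on Brewka and Eiter's Principle~I is false for complete semantics and, for Archimedean orders, true for preferred semantics under the new axiom alone.
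\end{abstract}

\section{Introduction}
\label{sec:intro}

Argumentation models non-monotonic reasoning by selecting positions that can answer the attacks on them. Much of its theory rests on the Fundamental Lemma of \citet{Dung95}: an admissible position remains admissible when something it defends is added to it. The lemma is the usual route to the existence of complete and grounded extensions, and to the completeness of preferred ones.

Preferences can invalidate the lemma. In \abap\ \citep{CTa}, an extension of Assumption-Based Argumentation (ABA) \citep{BDKT97}, an attack is reversed if it relies on an assumption less preferred than its target. A set of assumptions may then be attacked although none of its members is, and complete extensions need not exist. \citet{CTb} recovered the lemma for flat frameworks from the Axiom of Contraposition, and asked whether the axiom can be relaxed. They gave one relaxation, Weak Contraposition \citep{CTc,Cyras17}, which to our knowledge is the weakest general sufficient axiom known.

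In this paper we determine how far the relaxation can go. All frameworks are flat. Call a member of a set of assumptions a \emph{culprit} if the other members attack it. The \emph{Axiom of Culprits} asks that the assumptions involved in a reversed attack include a culprit. Unlike Weak Contraposition, it does not say which assumption this must be. Call a preference order \emph{Archimedean} if every infinite strictly ascending chain eventually exceeds every assumption; all finite orders are Archimedean. We prove the following.

\begin{itemize}
\item The Axiom of Culprits is strictly weaker than Weak Contraposition. It yields a strong form of the Fundamental Lemma for Archimedean orders (Theorem~\ref{thm:main}), and a unique grounded extension for all orders (Theorem~\ref{thm:grounded}).
\item The axiom is necessary as well as sufficient for the lemma to hold in all finite \emph{fragments} of a framework, which arise by omitting assumptions and circular deductions (Theorem~\ref{thm:exact}). Hence it is the weakest sufficient condition for finite frameworks that, like the two contraposition axioms, is inherited by fragments. If every minimal conflict comes from a non-circular deduction, it is enough to omit assumptions (Theorem~\ref{thm:regular}).
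\item The Archimedean orders are exactly those over which the new axiom, or Weak Contraposition, guarantees the lemma (Theorem~\ref{thm:order}). Even full Contraposition does not suffice for arbitrary infinite frameworks (Example~\ref{ex:infinite}), so in that generality the earlier statements need an additional hypothesis.
\item \citet{CTb} conjectured that Contraposition ensures Principle~I of \citet{BE99} under all their semantics. For Archimedean orders we prove the principle for preferred, grounded and ideal semantics from the Axiom of Culprits (Theorem~\ref{thm:PI}). For complete semantics we give a finite counterexample to the conjecture.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:abap} fix the background. Section~\ref{sec:sem} introduces the axiom and derives its consequences for the semantics, and Section~\ref{sec:nec} proves the converses. Section~\ref{sec:pref} treats preference handling. Related work follows in Section~\ref{sec:rel} and conclusions in Section~\ref{sec:concl}.

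\section{Preliminaries}
\label{sec:prelim}

We use ABA as presented by \citet{CTb}.

\begin{definition}
A \emph{flat ABA framework} consists of a language $\mathcal{L}$, a set $\mathcal{R}$ of rules $\varphi_0\ot\varphi_1,\dots,\varphi_m$ over $\mathcal{L}$ with $m\geqslant 0$, a non-empty set $\A\subseteq\mathcal{L}$ of \emph{assumptions}, none of which is the head of a rule, and a \emph{contrary} $\ov{\alpha}\in\mathcal{L}$ for each $\alpha\in\A$. The framework is \emph{finite} if $\A$ is finite.

For $A\subseteq\A$, we write $A\vdash\varphi$ if there is a finite deduction tree for $\varphi$, built from $\mathcal{R}$, whose leaves are labelled by assumptions or by $\top$ (for an empty rule body), and $A$ is the set of assumptions labelling its leaves.
\end{definition}

In particular, $A\vdash\varphi$ implies that $A$ is finite. When we specify a framework by listing assumptions and rules, the contraries are pairwise distinct symbols outside $\A$.

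Our termination arguments use the well-foundedness of the multiset ordering, in the following special case.

\begin{lemma}[\citealp{DM79}]
\label{lem:multiset}
Let $\prec$ be a strict partial order on a set $D$ with no infinite descending chain. There is no infinite sequence of finite subsets of $D$ in which each set arises from its predecessor by removing an element $t$ and adding zero or more elements $d\prec t$.
\end{lemma}

\section{\abap}
\label{sec:abap}

A \emph{(flat) \abap\ framework}, henceforth just a \emph{framework}, is a flat ABA framework together with a preorder $\leqslant$ on $\A$. We write $\alpha<\beta$ if $\alpha\leqslant\beta$ and $\beta\not\leqslant\alpha$, and $\min(X)$ for the set of $<$-minimal members of $X$. Throughout, $\F$ is a framework with assumptions $\A$. Its semantics depend on the rules only through the deductions of contraries, so we give these a name.

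\begin{definition}
A \emph{link} is a pair $(A,\beta)$ with $\beta\in\A$ and $A\vdash\ov{\beta}$. It has \emph{support} $A$, \emph{target} $\beta$ and \emph{carrier} $A\cup\{\beta\}$, and it \emph{lies in} every superset of its carrier. It is \emph{reversed} if $\alpha<\beta$ for some $\alpha\in A$, and \emph{normal} otherwise. It is \emph{circular} if $\beta\in A$.
\end{definition}

The next two definitions restate those of \citet{CTb}. Only the notions with preferences occur below, so we omit the prefix in `$<$-attacks', `$<$-admissible' and so on.

\begin{definition}
For $X,Y\subseteq\A$, the set $X$ \emph{attacks} $Y$, written $X\att Y$, if there is
\begin{itemize}
\item a normal link $(A,\beta)$ with $A\subseteq X$ and $\beta\in Y$ (a \emph{normal attack}), or
\item a reversed link $(A,\beta)$ with $\beta\in X$ and $A\subseteq Y$ (a \emph{reverse attack}).
\end{itemize}
The set $X$ is a \emph{conflict} if $X\att X$, and \emph{conflict-free} otherwise. It \emph{defends} $Y$ if it attacks every $B\subseteq\A$ with $B\att Y$. We put $\Def(X)=\{\alpha\in\A : X\text{ defends }\{\alpha\}\}$.
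\end{definition}

\begin{definition}
A set $E\subseteq\A$ is \emph{admissible} if it is conflict-free and defends $E$. It is
\begin{itemize}
\item \emph{complete} if it is admissible and $\Def(E)\subseteq E$;
\item \emph{grounded} if it is $\subseteq$-minimal among the complete sets;
\item \emph{preferred} if it is $\subseteq$-maximal among the admissible sets;
\item \emph{ideal} if it is $\subseteq$-maximal among the admissible sets included in every preferred set;
\item \emph{stable} if it is conflict-free and attacks $\{\alpha\}$ for each $\alpha\in\A\setminus E$.
\end{itemize}
Sets of these five kinds are called \emph{extensions}.
\end{definition}

We use some immediate consequences without further comment. Attack is monotone in both arguments, so $\Def$ is monotone. The empty set is admissible, and every admissible $S$ satisfies $S\subseteq\Def(S)$. A conflict-free $S$ attacks no $\{\alpha\}$ with $\alpha\in\Def(S)$, since it would then attack itself. Finally, a set is conflict-free exactly when no link lies in it. Thus the union of a chain of conflict-free sets is conflict-free, every conflict includes a finite $\subseteq$-minimal conflict, and every link lying in a minimal conflict $C$ has carrier $C$.

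The following axioms are from \citet{CTb} and \citet{CTc}, respectively.

\begin{axiom}[Contraposition]
For every link $(A,\beta)$ and every $\alpha\in A$, the pair $((A\setminus\{\alpha\})\cup\{\beta\},\alpha)$ is a link.
\end{axiom}

\begin{axiom}[Weak Contraposition]
For every reversed link $(A,\beta)$ there is a link $(A',\alpha)$ such that $\alpha\in\min(\{a\in A:a<\beta\})$ and $A'\subseteq(A\setminus\{\alpha\})\cup\{\beta\}$.
\end{axiom}

Since supports are finite, Contraposition implies Weak Contraposition.

\section{Properties of \abap\ Semantics}
\label{sec:sem}

We first state the conclusion of the Fundamental Lemma, together with the stronger one we aim for.

\begin{definition}
$\F$ has the \emph{FL property} if $S\cup\{\alpha\}$ is admissible whenever $S$ is admissible and $\alpha\in\Def(S)$. It has the \emph{strong FL property} if $T$ is admissible whenever $S\subseteq T\subseteq\Def(S)$ for some conflict-free $S$.
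\end{definition}

The lemma usually adds that $S\cup\{\alpha\}$ defends whatever $S$ defends, which holds by monotonicity. The strong property implies the ordinary one. It only requires $S$ to defend its members one at a time, and it allows any set of defended assumptions to be added.

\subsection{The Axiom of Culprits}

A \emph{culprit} of $C\subseteq\A$ is an assumption $t\in C$ such that $C\setminus\{t\}\att\{t\}$. A culprit of $C$ is also a culprit of each superset of $C$.

\begin{axiom}[Culprits]
The carrier of every reversed link has a culprit.
\end{axiom}

\begin{proposition}
\label{prop:weaker}
$\F$ satisfies the Axiom of Culprits if it satisfies Weak Contraposition, or if every reversed link has a singleton support.
\end{proposition}

\begin{proof}
Let $(A,\beta)$ be reversed, and let $(A',\alpha)$ be given by Weak Contraposition. Suppose $a\in A'$ and $a<\alpha$. Then $a<\beta$, so $a\neq\beta$ and $a\in A$, contrary to the minimality of $\alpha$. Hence $(A',\alpha)$ is normal. As $\alpha\neq\beta$, we have $A'\subseteq(A\cup\{\beta\})\setminus\{\alpha\}$, so $\alpha$ is a culprit. For the second claim, a reversed link $(\{\alpha\},\beta)$ has $\alpha\neq\beta$ and gives $\{\beta\}\att\{\alpha\}$.
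\end{proof}

The next examples meet neither condition of Proposition~\ref{prop:weaker}.

\begin{example}
Let $\A=\{\alpha,\beta,\gamma\}$, with $\alpha<\beta$ and $\gamma$ incomparable to both, and take the rules $\ov{\beta}\ot\alpha,\gamma$ and $\ov{\gamma}\ot\alpha,\beta$. The first gives the only reversed link, and the second makes $\gamma$ a culprit of its carrier. So the Axiom of Culprits holds. The only complete extension is $\{\alpha,\beta\}$.

Weak Contraposition fails, as it demands a deduction of $\ov{\alpha}$ from a subset of $\{\beta,\gamma\}$. Adding rules to enforce it either creates a new conflict or makes $\{\beta,\gamma\}$ stable.
\end{example}

\begin{example}
Let $\A=\{\alpha,\beta,\gamma\}$ with $\alpha<\beta<\gamma$, and take the rules $\ov{\beta}\ot\alpha,\gamma$ and $\ov{\beta}\ot\gamma$. The Axiom of Culprits holds, the culprit being $\beta$ itself. Here $\{\alpha,\gamma\}$ is attacked, but $\{\alpha\}$ and $\{\gamma\}$ are not. Under Weak Contraposition, every attacked set has an attacked singleton subset, by the proof of Proposition~\ref{prop:weaker}. So no framework satisfying Weak Contraposition has this attack relation, whatever its rules and preferences.
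\end{example}

\subsection{The Fundamental Lemma}

For infinite frameworks we need a condition on the preferences.

\begin{definition}
The preorder $\leqslant$ is \emph{Archimedean} if for every infinite chain $s_0<s_1<\cdots$ and every $x\in\A$ there is an $n$ with $x<s_n$.
\end{definition}

This holds if there are no infinite strictly ascending chains, and hence in finite frameworks. It also holds if assumptions are compared by integer priorities. It passes to subsets of $\A$.

The next notion lets us treat the Fundamental Lemma and grounded semantics together.

\begin{definition}
A conflict-free set $T$ with $T\subseteq\Def(T)$ is \emph{anchored} if
\begin{itemize}
\item[(a)] $\leqslant$ is Archimedean, or
\item[(b)] $T$ has a well-ordering $\sqsubset$ such that $t\in\Def(\{s\in T:s\sqsubset t\})$ for all $t\in T$.
\end{itemize}
\end{definition}

The main step is the following lemma. Its proof repeatedly exchanges a culprit for an assumption that defends it. The new assumption need not be preferred to the old one, so the order does not directly measure progress. We therefore work with carriers of least size and follow their minimal elements.

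\begin{lemma}
\label{lem:exchange}
Let $\F$ satisfy the Axiom of Culprits, let $T$ be anchored, and let $x\in\A$ be such that $T$ does not attack $\{x\}$. Then every link lying in $T\cup\{x\}$ is normal and has target $x$.
\end{lemma}

\begin{proof}
Put $W=T\cup\{x\}$. Since $T$ is conflict-free, the carrier of each link lying in $W$ contains $x$, and $T$ attacks no singleton subset of $W$. We begin with an observation.

\begin{itemize}
\item[$(*)$] If $B\subseteq W$, $t\in T$ and $B\att\{t\}$, then there is a reversed link $(A,s)$ with $A\subseteq B$, $|A|\geqslant2$ and $s\in T$. In case (b) we can choose $s\sqsubset t$.
\end{itemize}

Indeed, $B$ is attacked by $T$, and in case (b) by $\{s\in T:s\sqsubset t\}$. This attack is not normal, since otherwise $T$ would attack a singleton subset of $W$. So it comes from a reversed link $(A,s)$ with $A\subseteq B$. The support $A$ is non-empty and attacked by $T$, so $|A|\geqslant2$.

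By $(*)$, if a normal link with target in $T$ lies in $W$, then so does a reversed link. It therefore suffices to show that no reversed link lies in $W$. Suppose that one does. Let $k$ be the least size of the carrier of such a link, and let $\mathcal{C}$ be the family of these carriers of size $k$.

\emph{The exchange.} Take $C\in\mathcal{C}$ and a culprit $t$ of $C$. We have $t\neq x$, because $C\setminus\{x\}\subseteq T$ does not attack $\{x\}$. So $t\in T$. Choose a $\subseteq$-minimal $B\subseteq C\setminus\{t\}$ that attacks $\{t\}$, and let $(A,s)$ be given by $(*)$. This reversed link lies in $W$, so
\[
k\leqslant|A\cup\{s\}|\leqslant|A|+1\leqslant|B|+1\leqslant k .
\]
Hence $A=B=C\setminus\{t\}$, and $C'=B\cup\{s\}$ belongs to $\mathcal{C}$. Repeating the step from $C$ to $C'$ gives an infinite sequence in $\mathcal{C}$. We show that there is no such sequence.

\emph{Case (b).} The finite set $C'\setminus\{x\}\subseteq T$ arises from $C\setminus\{x\}$ by replacing $t$ with $s\sqsubset t$. This contradicts Lemma~\ref{lem:multiset}.

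\emph{Case (a).} A reverse attack needs only one assumption of the attacker. As $B$ is a minimal attacker of $\{t\}$ and $|B|\geqslant2$, the pair $(B,t)$ must be a normal link. Thus $t\in\min(C)$.

As $(B,s)$ is reversed, $b<s$ for some $b\in B$. So $s$ is not minimal in $C'$, and every member of $B$ above $s$ is already above $b$. It follows that $\min(C')=\min(B)$. A minimal member of $B=C\setminus\{t\}$ is either minimal in $C$ or strictly above $t$. Therefore
\begin{equation}
\label{eq:min}
\min(C')=\bigl(\min(C)\setminus\{t\}\bigr)\cup\{a\in\min(B):t<a\}.
\end{equation}
Every set in $\mathcal{C}$ contains $x$, so its minimal members belong to $D=\{a\in\A:x\not<a\}$. Since $\leqslant$ is Archimedean, $D$ has no infinite strictly ascending chain. Now \eqref{eq:min} contradicts Lemma~\ref{lem:multiset}, applied to $D$ and the converse of $<$.
\end{proof}

\begin{lemma}
\label{lem:step}
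Let $\F$ satisfy the Axiom of Culprits and let $T$ be anchored. Then $T$ is admissible, and $T\cup\{\alpha\}$ is conflict-free for each $\alpha\in\Def(T)$.
\end{lemma}

\begin{proof}
Let $B\att T$. If the attack is normal, then $B$ attacks some $\{t\}\subseteq T$, and $T\att B$ because $t\in\Def(T)$. Otherwise there is a reversed link $(A,\beta)$ with $A\subseteq T$ and $\beta\in B$. It lies in $T\cup\{\beta\}$, so Lemma~\ref{lem:exchange} forces $T\att\{\beta\}$, and again $T\att B$. Hence $T$ is admissible.

Now let $\alpha\in\Def(T)$. Then $T$ does not attack $\{\alpha\}$, so by Lemma~\ref{lem:exchange} every link lying in $T\cup\{\alpha\}$ is normal with target $\alpha$. Suppose $(B,\alpha)$ is such a link. Since $T$ defends $\{\alpha\}$, it attacks $B$. The link behind this attack also lies in $T\cup\{\alpha\}$, so it is normal with target $\alpha$. But then $T\att\{\alpha\}$, a contradiction.
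\end{proof}

\begin{theorem}[Fundamental Lemma]
\label{thm:main}
If $\F$ satisfies the Axiom of Culprits and $\leqslant$ is Archimedean, then $\F$ has the strong FL property.
\end{theorem}

\begin{proof}
Let $S$ be conflict-free and $S\subseteq T\subseteq\Def(S)$. By Zorn's Lemma there is a maximal conflict-free $U$ with $S\subseteq U\subseteq T$. We have $U\subseteq T\subseteq\Def(S)\subseteq\Def(U)$, so $U$ is anchored. By Lemma~\ref{lem:step}, $U$ is admissible and $U\cup\{\alpha\}$ is conflict-free for each $\alpha\in T$. Maximality gives $U=T$.
\end{proof}

\subsection{Existence and Uniqueness of Extensions}

Grounded semantics needs no restriction on the order.

\begin{theorem}
\label{thm:grounded}
If $\F$ satisfies the Axiom of Culprits, then the least fixed point of $\Def$ is complete and included in every complete extension. It is therefore the unique grounded extension.
\end{theorem}

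\begin{proof}
Choose assumptions $g_\xi$ by transfinite recursion: with $T_\xi=\{g_\eta:\eta\text{ precedes }\xi\}$, pick $g_\xi\in\Def(T_\xi)\setminus T_\xi$ for as long as this is possible. The recursion stops at a set $G=T_\lambda$ with $\Def(G)\subseteq G$.

Each $T_\xi$ satisfies condition (b), and hence $T_\xi\subseteq\Def(T_\xi)$. By induction each $T_\xi$ is conflict-free, and so anchored. The successor step is Lemma~\ref{lem:step}, and at a limit we take the union of a chain. Thus $G=\Def(G)$, and $G$ is admissible by Lemma~\ref{lem:step}, hence complete. If $\Def(X)\subseteq X$, then induction and monotonicity give $T_\xi\subseteq X$ for all $\xi$. So $G$ is included in every fixed point of $\Def$ and in every complete extension.
\end{proof}

\begin{corollary}
\label{cor:sem}
Let $\F$ satisfy the Axiom of Culprits and let $\leqslant$ be Archimedean.
\begin{itemize}
\item[(i)] The complete extensions are exactly the conflict-free fixed points of $\Def$.
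\item[(ii)] Every conflict-free union of admissible sets is admissible.
\item[(iii)] Every admissible set is included in a preferred extension, and every preferred extension is complete.
\item[(iv)] There is exactly one ideal extension, and it is complete.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $T=S$ shows that every conflict-free $S$ with $S\subseteq\Def(S)$ is admissible. This gives (i) and (ii). The first half of (iii) follows from (ii) and Zorn's Lemma, and the second from the FL property.

For (iv), let $P$ be the intersection of the preferred extensions, which is conflict-free by (iii). By (ii), the union $I$ of the admissible subsets of $P$ is admissible, so it is the unique ideal extension. For each preferred $E$ we have $\Def(I)\subseteq\Def(E)=E$. Hence $\Def(I)\subseteq P$. Since $\Def(I)$ is admissible by Theorem~\ref{thm:main}, we get $\Def(I)\subseteq I$.
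\end{proof}

\section{Necessity of the Hypotheses}
\label{sec:nec}

\subsection{Fragments}

A framework can have the FL property for an incidental reason, for instance because the assumptions of an offending link are all defeated from elsewhere. The contraposition axioms do not depend on such circumstances: they continue to hold when parts of the framework are left out. We make this precise.

\begin{definition}
Let $\emptyset\neq W\subseteq\A$. A \emph{fragment} of $\F$ on $W$ is a framework $\F'$ with assumptions $W$, ordered as in $\F$, such that
\begin{itemize}
\item every link of $\F'$ is a link of $\F$, and
\item every non-circular link of $\F$ lying in $W$ is a link of $\F'$.
\end{itemize}
It is a \emph{restriction} if it has all the links of $\F$ that lie in $W$.
\end{definition}

Any such choice of links is realised by taking one rule $\ov{\beta}\ot A$ for each chosen link $(A,\beta)$, with fresh contraries. Every framework is a restriction of itself. If $\F$ has no circular links, all its fragments are restrictions.

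\begin{lemma}
\label{lem:inherit}
Contraposition, Weak Contraposition and the Axiom of Culprits each pass from a framework to its fragments.
\end{lemma}

\begin{proof}
Let $(A,\beta)$ be a link of the fragment, with carrier $C$. It suffices to check that the further links which the axioms demand for it are non-circular and lie in $C$. For the contraposition axioms this is clear when $\alpha\neq\beta$. For $\alpha=\beta\in A$, Contraposition demands only $(A,\beta)$ itself. An attack $C\setminus\{t\}\att\{t\}$ comes from a normal link $(B,t)$ with $B\subseteq C\setminus\{t\}$, or from a reversed link $(\{t\},u)$ with $u\in C\setminus\{t\}$. Both are non-circular and lie in $C$.
\end{proof}

\begin{theorem}
\label{thm:exact}
For every framework $\F$ the following are equivalent.
\begin{itemize}
\item[(i)] $\F$ satisfies the Axiom of Culprits.
\item[(ii)] Every fragment of $\F$ with an Archimedean order has the strong FL property.
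\item[(iii)] Every finite fragment of $\F$ has the FL property.
\item[(iv)] Every fragment of $\F$ has a unique grounded extension.
\item[(v)] Every finite fragment of $\F$ has a complete extension.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inherit} and Theorems~\ref{thm:main} and~\ref{thm:grounded}, (i) implies (ii) and (iv). Clearly (ii) implies (iii), and (iv) implies (v). A finite framework has a preferred extension, which the FL property makes complete, so (iii) implies (v).

It remains to derive (i) from (v). Suppose that the carrier $C$ of a reversed link $(A,\beta)$ has no culprit. Take the fragment on $C$ whose links are $(A,\beta)$ and the non-circular links lying in $C$. All its normal links are non-circular. An attack on a singleton $\{t\}$ in this fragment would thus come from a normal link $(B,t)$ with $t\notin B$, or from a reversed link $(\{t\},u)$, where $u\neq t$. Either would make $t$ a culprit of $C$. So no singleton is attacked, and a complete extension would have to equal $C$. But $C$ is a conflict, so (v) fails.
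\end{proof}

Consequently, among the classes of frameworks that are closed under fragments and whose finite members have the FL property, the class defined by the Axiom of Culprits is the largest. This remains true if we ask only for a complete extension in place of the FL property.

\subsection{Minimal Conflicts}

Often it is unnecessary to omit circular links. Call a framework \emph{regular} if every minimal conflict is the carrier of a non-circular link. This does not depend on the preferences. It holds if there are no circular links. It also holds under the reductio principle that $A\vdash\ov{\beta}$ implies $A'\vdash\ov{\beta}$ for some $A'\subseteq A\setminus\{\beta\}$.

\begin{theorem}
\label{thm:regular}
For a regular framework $\F$ the following are equivalent.
\begin{itemize}
\item[(i)] $\F$ satisfies the Axiom of Culprits.
\item[(ii)] Every finite restriction of $\F$ has the FL property.
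\item[(iii)] Every minimal conflict has a culprit.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exact} shows that (i) implies (ii). Every carrier includes a minimal conflict, so (iii) implies (i).

Suppose that (ii) holds and a minimal conflict $C$ has no culprit. By regularity there is a link $(C\setminus\{u\},u)$ with $u\in C$. It is reversed, since $u$ is not a culprit. Hence $|C|\geqslant2$, the set $\{u\}$ is conflict-free, and $\{u\}\att C$.

Work in the restriction on $C$. If $B\att\{t\}$, then $B\cup\{t\}$ is a conflict and so equals $C$. As $t$ is not a culprit, $B=C$. Therefore $\{u\}$ defends every singleton, and in particular it is admissible. By the FL property we can add the other members of $C$ one by one and conclude that $C$ is admissible. This is impossible, as $C$ is a conflict.
\end{proof}

Contraposition does not mention preferences, so it serves for all of them at once. For regular frameworks we can say exactly how much of it this requires.

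\begin{corollary}
\label{cor:allorders}
For a regular flat ABA framework the following are equivalent.
\begin{itemize}
\item[(i)] Under every preorder on $\A$, every finite restriction has the FL property.
\item[(ii)] $C\setminus\{t\}\vdash\ov{t}$ for every minimal conflict $C$ with $|C|\geqslant3$ and every $t\in C$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (i), and take $C$ and $t$ as in (ii). Put $t$ strictly below all other assumptions, and make those equally preferred. By Theorem~\ref{thm:regular}, $C$ has a culprit $u$. The link behind $C\setminus\{u\}\att\{u\}$ has carrier $C$. As $|C|\geqslant3$, its support is not $\{u\}$, so it is the normal link $(C\setminus\{u\},u)$. Normality forces $u=t$.

Assume (ii), and fix a preorder and a minimal conflict $C$. If $|C|\geqslant3$, every member of $\min(C)$ is a culprit. If $|C|\leqslant2$, take a link $(C\setminus\{u\},u)$ with $u\in C$. If it is normal, then $u$ is a culprit; otherwise the single member of its support is. Theorem~\ref{thm:regular} gives (i).
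\end{proof}

Without regularity, restrictions alone are unlikely to admit an equally simple test. Call a finite framework \emph{explicit} if its contraries are distinct non-assumptions and all its rules have the form $\ov{\beta}\ot A$ with $A\subseteq\A$. Its links are then given by its rules, so the Axiom of Culprits can be checked in polynomial time.

\begin{proposition}
\label{prop:hard}
For explicit frameworks, it is coNP-hard to decide whether the framework has the FL property. It is also coNP-hard to decide whether all its restrictions have it.
\end{proposition}

\begin{proof}
Let $\Phi$ be a formula in conjunctive normal form with clauses $c_1,\dots,c_m$, where $m\geqslant1$. The assumptions are the literals over the variables of $\Phi$, one symbol $c_j$ for each clause, and two further symbols $\alpha$ and $x$. The preorder has two levels, with the $c_j$ on the lower one and everything else on the upper one. Write $\ell^*$ for the complement of a literal $\ell$. For all $\ell$ and $j$, take the rules
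\[
\begin{array}{llll}
\text{normal:} & \ov{\ell}\ot\ell^*, & \ov{c_j}\ot c_j,x, & \ov{x}\ot x;\\[3pt]
\text{reversed:} & \ov{\ell}\ot c_j,x\ \text{ if $\ell$ occurs in $c_j$}, & \ov{x}\ot\alpha,c_1,\dots,c_m. &
\end{array}
\]
We show that the framework lacks the FL property if $\Phi$ is satisfiable, and that all its restrictions have it otherwise.

Given a satisfying assignment, let $S$ consist of the true literals and all the $c_j$. This set is conflict-free and includes the support of no reversed link. So an attacker of $S$ either contains $\ell^*$ for some $\ell\in S$, and is attacked by $\{\ell\}$, or includes some $\{c_j,x\}$, and is attacked by a true literal of $c_j$. Thus $S$ is admissible. It defends the unattacked set $\{\alpha\}$. However, $\{x\}$ attacks $S\cup\{\alpha\}$, and only sets containing $x$ attack $\{x\}$. So the FL property fails.

Now let $\Phi$ be unsatisfiable. In any restriction, let $S$ be admissible, $\gamma\in\Def(S)$ and $T=S\cup\{\gamma\}$, so that $T\subseteq\Def(S)$. If $T$ contained $x$, or both $\ell$ and $\ell^*$, then $S$ would attack a singleton that it defends. So $T$ contains neither, and is conflict-free. Normal attacks on $T$ are answered by $S$.

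As $x\notin T$, a reverse attack on $T$ can only come from the last rule. In that case $x$ belongs to the restriction and every $c_j$ belongs to $T$. Then $S$ must attack each $\{c_j,x\}$, and since $x\notin S$, it must contain a literal of each clause. As $S$ contains no complementary literals, $\Phi$ would be satisfiable. Hence there is no reverse attack on $T$, and $T$ is admissible.
\end{proof}

\subsection{Preference Orders}

We next show that the condition on the order in Theorem~\ref{thm:main} cannot be weakened.

\begin{theorem}
\label{thm:order}
For a preorder $\leqslant$ on a non-empty set $\A$ the following are equivalent.
\begin{itemize}
\item[(i)] $\leqslant$ is Archimedean.
\item[(ii)] Every framework over $(\A,\leqslant)$ satisfying the Axiom of Culprits has the strong FL property.
\item[(iii)] Every framework over $(\A,\leqslant)$ satisfying Weak Contraposition has the FL property.
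\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (ii) from (i), and Proposition~\ref{prop:weaker} gives (iii) from (ii). Suppose (i) fails, and take $s_0<s_1<\cdots$ and $x$ with $x\not<s_n$ for all $n$. Then $x$ is not in the chain. For every $n\geqslant0$ take the rules
\[
\ov{s_n}\ot x,s_{n+1}\qquad\text{and}\qquad\ov{s_{n+1}}\ot x,s_n .
\]
The first gives a normal link. The second gives a reversed link, in whose support only $s_n$ is below the target. So Weak Contraposition holds.

The set $S=\{s_n:n\geqslant0\}$ includes no support, so it is conflict-free and all attacks on it are normal. Each attacker includes some $\{x,s_{n+1}\}$, which $\{s_{n+2}\}$ attacks in reverse. Hence $S$ is admissible. The set $\{x\}$ is unattacked, but $S\cup\{x\}$ is a conflict. So (iii) fails.
\end{proof}

Full Contraposition does not remove the need for a condition on the order.

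\begin{example}
\label{ex:infinite}
Let $S=\{s_n:n\geqslant0\}$ and $\A=S\cup\{\alpha,\beta\}$, ordered linearly by $s_0<s_1<\cdots<\alpha<\beta$. Put $C_n=\{s_n,s_{n+1},\alpha,\beta\}$, and take the rule $\ov{c}\ot C_n\setminus\{c\}$ for each $n$ and each $c\in C_n$. Contraposition holds, and the normal links are exactly the pairs $(\{s_{n+1},\alpha,\beta\},s_n)$.

The set $S$ includes no support. Each of its attackers therefore includes some $\{s_{n+1},\alpha,\beta\}$, which $\{s_{n+2}\}$ attacks in reverse. So $S$ is admissible. The sets $\{\alpha\}$ and $\{\beta\}$ are unattacked, and hence defended by $S$. But $\{\beta\}\att S\cup\{\alpha\}$ and $\{\alpha\}\att S\cup\{\beta\}$, so no proper superset of $S$ is admissible. The FL property fails, and $S$ is preferred but not complete.
\end{example}

The Fundamental Lemma of \citet[Lemma~3]{CTb} is stated without a finiteness assumption, and Example~\ref{ex:infinite} contradicts it in that generality. The replacement process in its proof need not stop, because it can keep drawing new assumptions from $S$. For finite frameworks, that lemma and its version for Weak Contraposition \citep[Lemma~13]{CTc} are correct, and are special cases of Theorem~\ref{thm:main}.

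\section{Preference Handling Properties}
\label{sec:pref}

Contraposition enters the treatment of two preference handling principles in \citet{CTb}. We revisit both under the new axiom. For stable semantics, that paper establishes them without any axiom.

\subsection{Maximal Elements}

The first principle adapts a proposal of \citet{AV14}.

\begin{definition}
Let $\leqslant$ be total, and let the set $M$ of $<$-maximal assumptions be conflict-free. The \emph{Principle of Maximal Elements} holds for a semantics if every extension under that semantics includes $M$.
\end{definition}

\begin{corollary}
If $\F$ satisfies the Axiom of Culprits and $\leqslant$ is Archimedean, then the Principle of Maximal Elements holds for complete, grounded, preferred and ideal semantics.
\end{corollary}

\begin{proof}
As \citet{CTb} observed, $\{\alpha\}$ is unattacked for $\alpha\in M$. Indeed, a reversed link with support $\{\alpha\}$ would need a target above $\alpha$, and by totality a normal link with target $\alpha$ would lie in $M$. So every complete extension includes $M$. Grounded extensions are complete by definition, and preferred and ideal ones by Corollary~\ref{cor:sem}.
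\end{proof}

\subsection{Principle I}

The second principle goes back to \citet{BE99}.

\begin{definition}
\emph{Principle I} holds for a semantics if there are no two extensions $E_0\cup\{\alpha\}$ and $E_0\cup\{\alpha'\}$ under that semantics with $\alpha,\alpha'\notin E_0$ and $\alpha'<\alpha$.
\end{definition}

\citet{CTb} conjectured that Contraposition ensures this principle for complete, preferred, grounded and ideal semantics. For preferred semantics we prove a stronger statement, in which $\alpha'$ is replaced by any set of less preferred assumptions.

\begin{theorem}
\label{thm:PI}
Let $\F$ satisfy the Axiom of Culprits and let $\leqslant$ be Archimedean. If $E$ is admissible, $E'$ is preferred and $E\setminus E'=\{\alpha\}$, then some $\beta\in E'\setminus E$ satisfies $\beta\not<\alpha$. Moreover, Principle~I holds for preferred, grounded and ideal semantics.
\end{theorem}

\begin{proof}
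Suppose that all members of $E'\setminus E$ are strictly below $\alpha$, and put $U=E\cup E'=E'\cup\{\alpha\}$. A normal link with target $\alpha$ has no member of $E'\setminus E$ in its support. A reversed link with support $\{\alpha\}$ has its target above $\alpha$, hence outside $E'\setminus E$. A link of either kind lying in $U$ would thus lie in the conflict-free set $E$. So no such link lies in $U$, and in particular $E'$ does not attack $\{\alpha\}$.

The set $E'$ is anchored. By Lemma~\ref{lem:exchange}, every link lying in $U$ is normal with target $\alpha$, and we have just excluded those. Hence $U$ is conflict-free, and admissible by Corollary~\ref{cor:sem}(ii). This contradicts the maximality of $E'$.

Principle~I for preferred semantics is the case $E'\setminus E=\{\alpha'\}$. For grounded and ideal semantics it follows from the uniqueness of the extension.
\end{proof}

For complete semantics the conjecture is false.

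\begin{example}
Let $\A=\{\alpha,\beta,\alpha',\beta'\}$. Let $\alpha'$ and $\beta'$ be equally preferred, and strictly below the equally preferred $\alpha$ and $\beta$. Take the rules
\[
\ov{\alpha}\ot\beta,\qquad\ov{\beta}\ot\alpha,\qquad\ov{\alpha'}\ot\beta',\qquad\ov{\beta'}\ot\alpha'.
\]
Contraposition holds and all links are normal. Each singleton is conflict-free, defends itself and defends no other singleton. So $\{\alpha\}$ and $\{\alpha'\}$ are both complete, although $\alpha'<\alpha$.
\end{example}

\section{Related and Future Work}
\label{sec:rel}

The closest work is that of \citet{CTb,CTc} and \citet{Cyras17}. They derive the Fundamental Lemma, the relations among the semantics and the Principle of Maximal Elements from Contraposition or Weak Contraposition, following the use of contraposition in ASPIC$^+$ \citep{MP13}. The idea of repeatedly trading one assumption of a conflict for another comes from their proof, where the axiom itself supplies a minimal assumption below the target. Lemma~\ref{lem:exchange} obtains progress without this, from least carriers and equation~\eqref{eq:min}. The passage from the lemma to the relations among semantics follows \citet{Dung95}.

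\citet{AV14} reverse attacks between individual arguments. The result is again an abstract argumentation framework, so no contraposition is needed. Proposition~\ref{prop:weaker} places this situation and Weak Contraposition under one axiom. Condition~(ii) of Corollary~\ref{cor:allorders} is a variant of the self-contradiction axiom for minimal inconsistent sets, which \citet{DT14} use to obtain consistency. Our contribution there is the equivalence with condition~(i). The word `culprit' is borrowed from the literature on ABA dispute derivations, where it denotes an assumption selected for counterattack.

\citet{HPS17} compare ABA with and without reverse attacks, including under contraposition, and give translations between them. \citet{DDKRUW24} represent \abap\ by attacks between sets, and propose relaxed complete and grounded semantics that always yield an extension. We have kept the original semantics and asked when they behave well. \citet{LWJ21} study the complexity of reasoning in \abap, whereas Proposition~\ref{prop:hard} concerns recognising the frameworks that have the FL property.

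Our results do not cover non-flat frameworks. Nor do they extend the results of \citet{CTb} on Cumulative Transitivity and Cautious Monotonicity, for which the Axiom of Culprits is too weak. For instance, take two assumptions $\beta<\alpha$ and the single rule $\ov{\alpha}\ot\beta$. The axiom holds and $\{\alpha\}$ is the only stable extension, yet turning $\alpha$ into a fact makes $\beta$ accepted. An exact condition for those inference properties is a natural next goal.

\section{Conclusions}
\label{sec:concl}

For flat \abap\ with an Archimedean order, a culprit in the carrier of each reversed link is enough for a strong Fundamental Lemma, and for Principle~I under preferred, grounded and ideal semantics. Under any order, it is enough for a unique grounded extension. The condition is strictly weaker than Weak Contraposition, and it characterises the frameworks all of whose finite fragments satisfy the lemma. The Archimedean orders are exactly those over which it guarantees the lemma.

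\begin{thebibliography}{99}

\bibitem[Amgoud and Vesic(2014)]{AV14}
Amgoud, L., and Vesic, S. 2014. Rich preference-based argumentation frameworks. \emph{International Journal of Approximate Reasoning} 55(2):585--606.

\bibitem[Bondarenko et~al.(1997)]{BDKT97}
Bondarenko, A.; Dung, P.~M.; Kowalski, R.; and Toni, F. 1997. An abstract, argumentation-theoretic approach to default reasoning. \emph{Artificial Intelligence} 93:63--101.

\bibitem[Brewka and Eiter(1999)]{BE99}
Brewka, G., and Eiter, T. 1999. Preferred answer sets for extended logic programs. \emph{Artificial Intelligence} 109:297--356.

\bibitem[{\v{C}}yras(2017)]{Cyras17}
\v{C}yras, K. 2017. \emph{ABA$^+$: Assumption-Based Argumentation with Preferences}. PhD thesis, Imperial College London.

\bibitem[{\v{C}}yras and Toni(2016a)]{CTa}
\v{C}yras, K., and Toni, F. 2016a. ABA$^+$: Assumption-based argumentation with preferences. In \emph{Proceedings of KR 2016}.

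\bibitem[{\v{C}}yras and Toni(2016b)]{CTb}
\v{C}yras, K., and Toni, F. 2016b. Properties of ABA$^+$ for non-monotonic reasoning. arXiv:1603.08714, revised version.

\bibitem[{\v{C}}yras and Toni(2016c)]{CTc}
\v{C}yras, K., and Toni, F. 2016c. ABA$^+$: Assumption-based argumentation with preferences. arXiv:1610.03024.

\bibitem[Dershowitz and Manna(1979)]{DM79}
Dershowitz, N., and Manna, Z. 1979. Proving termination with multiset orderings. \emph{Communications of the ACM} 22(8):465--476.

\bibitem[Dimopoulos et~al.(2024)]{DDKRUW24}
Dimopoulos, Y.; Dvo\v{r}\'ak, W.; K\"onig, M.; Rapberger, A.; Ulbricht, M.; and Woltran, S. 2024. Redefining ABA$^+$ semantics via abstract set-to-set attacks. In \emph{Proceedings of AAAI 2024}, 10493--10500.

\bibitem[Dung(1995)]{Dung95}
Dung, P.~M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77:321--357.

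\bibitem[Dung and Thang(2014)]{DT14}
Dung, P.~M., and Thang, P.~M. 2014. Closure and consistency in logic-associated argumentation. \emph{Journal of Artificial Intelligence Research} 49:79--109.

\bibitem[Heyninck et~al.(2017)]{HPS17}
Heyninck, J.; Pardo, P.; and Stra{\ss}er, C. 2017. Assumption-based approaches to reasoning with priorities. arXiv:1709.07255.

\bibitem[Lehtonen et~al.(2021)]{LWJ21}
Lehtonen, T.; Wallner, J.~P.; and J\"arvisalo, M. 2021. Declarative algorithms and complexity results for assumption-based argumentation. \emph{Journal of Artificial Intelligence Research} 71:265--318.

\bibitem[Modgil and Prakken(2013)]{MP13}
Modgil, S., and Prakken, H. 2013. A general account of argumentation with preferences. \emph{Artificial Intelligence} 195:361--397.

\end{thebibliography}

\end{document}
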